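\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\LM}{\mathrm{LM}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\DV}{\mathrm{DV}}
\newcommand{\W}{\mathrm{W}}

\begin{document}

\title{Necessary and Sufficient Conditions for the Asymptotic Theory of Constrained Maximum Likelihood Estimation in Partially Identified Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo, Bouchard-C\^ot\'e, Cohen Freue and Gustafson (2016) proved that the constrained maximum likelihood estimator of a partially identified model and its Lagrange multiplier are asymptotically normal and independent, provided the constraints are twice differentiable and two Jacobian matrices have full rank. We allow an arbitrary closed constraint set and determine exactly when conclusions of this kind hold. The normal limit holds along all local sequences of true values if and only if the set has a tangent plane containing no unidentified direction. This is the case as soon as some estimator obeying the constraints is regular. Our main result is a converse of Wilks' theorem that assumes no tangent cone. If the Lagrange multiplier or likelihood ratio statistic has a limit law, of whatever form, that does not depend on the local true value, then that law is chi-square and the model is asymptotically flat. If the limit is nearly the same along all convergent sequences of true values, the model is locally a topological manifold.

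\medskip
\noindent Keywords: Constrained maximum likelihood estimation; Partial identification; Lagrange multiplier; Wilks' theorem; Uniform measures.

\medskip
\noindent MSC2020: 62F12 (Primary); 62F30, 28A75.
\end{abstract}

\section{Introduction}

Data are often too coarse to determine every parameter of a scientific model. When responses are missing or exposures are recorded with error, a whole region of parameter values may produce the same distribution of observables \cite{Manski}. Many such models have a transparent re-parameterization \cite{Gustafson}: one block $\phi$ of parameters determines the distribution of the data, and the other block $\psi$ does not enter the likelihood. Assumptions that link the two blocks can restore identification, and it is then natural to maximize the likelihood under the resulting constraints.

Aitchison and Silvey \cite{AS} developed the large-sample theory of this procedure for identified models. Luo, Bouchard-C\^ot\'e, Cohen Freue and Gustafson \cite{Luo} carried it over to transparent re-parameterizations. Their main theorem states that the estimator and the Lagrange multiplier are asymptotically normal and independent. It requires twice differentiable constraints, no more constraints than identified parameters, and a Jacobian of full rank with respect to each block. Identifying assumptions need not have these properties.

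In this paper the constraints may define any closed set, and we replace the sufficient conditions by necessary and sufficient ones. For the identified block, normality of the multiplier alone, or independence alone, already forces a tangent plane (Theorem \ref{t:fixed}). For the full parameter, the normal limit holds along all local sequences of true values exactly when there is a tangent plane along which $\psi$ cannot move without $\phi$. Otherwise no estimator obeying the constraints is regular (Theorem \ref{t:full}).

Our main result starts from much less. Suppose only that one scalar statistic, such as the Lagrange multiplier statistic, has a limit law that does not depend on the local true value. We prove that this law must be chi-square and that the set of admissible $\phi$ is asymptotically flat. The estimator of $\phi$ and the multiplier then have the usual normal approximation, with covariance matrices that may vary with the sample size (Theorem \ref{t:main}). The result is stable. Near a point where the model is not a topological manifold, the worst-case error of every fixed reference distribution exceeds a constant that depends only on the dimension (Theorem \ref{t:gap}).

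Sufficient conditions are well understood. Silvey \cite{Silvey} and Shapiro \cite{Shapiro} allow singular information. Chernoff \cite{Chernoff} and Geyer \cite{Geyer} obtain limit laws from a tangent cone, and the sufficiency of a tangent plane is essentially their result. Later work treats singular points \cite{Drton,MAR}, convex problems \cite{Brunel}, and boundary points with unidentifiable nuisance parameters \cite{Ekvall}. In the converse direction, van der Vaart \cite{vdV91}, Hirano and Porter \cite{HP}, and Fang and Santos \cite{FS} show that regular estimation, or bootstrap consistency, forces a directional derivative to be linear. Closest to our main result are Beran \cite{Beran}, Drton and Williams \cite{DW}, and Tuvaandorj \cite{Tuv}. They relate the validity of the bootstrap to the invariance of a local limit law, and \cite{DW} shows that it fails for boundary problems given by convex cones. To our knowledge, the closed sets that have this invariance have not been determined. We determine them using Preiss's theory of uniform measures \cite{Preiss}.

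Section 2 formulates the problem. Section 3 establishes the existence of the estimator and proves the characterizations. Section 4 works through three examples, Section 5 returns to the distinction between just- and over-identification, and Section 6 describes what remains open.

\section{Statistical problem}

Let $x_1,\dots,x_n$ be independent observations with positive density $f(\cdot,\phi)$, and let $\ell(\phi)=\sum_i\log f(x_i,\phi)$. The full parameter is $\omega=(\phi,\psi)\in\R^r\times\R^{s-r}$. As in \cite{AS,Luo}, we work near a fixed value $\omega^*=(\phi^*,\psi^*)$. Let $U$ be a compact convex neighborhood of $\omega^*$, and let $D$ be its projection on the first block. The constraint function $h:U\to\R^t$ is only assumed to be continuous, with $h(\omega^*)=0$. Put
$$
\Omega=\{\omega\in U:h(\omega)=0\},\qquad M=\{\phi:(\phi,\psi)\in\Omega\text{ for some }\psi\}.
$$
Every closed subset of $U$ containing $\omega^*$ arises in this way, so inequality constraints are included. The constrained estimator $\hat\omega=(\hat\phi,\hat\psi)$ maximizes $\ell$ over $\Omega$. The unconstrained estimator $\hat\phi^{(u)}$ maximizes $\ell$ over $D$.

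If $h$ is differentiable, let $J_\omega$ and $K_\omega$ be the $r\times t$ and $(s-r)\times t$ matrices of its derivatives with respect to $\phi$ and $\psi$. We omit the subscript at $\omega^*$. The Lagrange equations are
\begin{equation}\label{e:lag}
n^{-1}\nabla\ell(\phi)+J_\omega\lambda=0,\qquad K_\omega\lambda=0,\qquad h(\omega)=0.
\end{equation}
Let $B$ be the information matrix at $\phi^*$, and let $P_{ij}$ be the blocks of the inverse of
$$
Q=\begin{pmatrix}B&0&-J\\0&0&-K\\-J^T&-K^T&0\end{pmatrix}.
$$
Theorem 2 of \cite{Luo} assumes that $h$ has bounded second derivatives, $s-r\le t\le r$, $\operatorname{rank}J=t$ and $\operatorname{rank}K=s-r$. It states that a consistent solution of (\ref{e:lag}) satisfies
\begin{equation}\label{e:luo}
\sqrt n\begin{pmatrix}\hat\phi-\phi^*\\ \hat\psi-\psi^*\\ \hat\lambda\end{pmatrix}\stackrel d\to
\mathcal N\left(0,\begin{pmatrix}P_{11}&P_{12}&0\\P_{21}&P_{22}&0\\0&0&-P_{33}\end{pmatrix}\right).
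\end{equation}
For general $h$ we use the multiplier in the form $\hat\nu=-n^{-1}\nabla\ell(\hat\phi)$. It is always defined, and it equals $J_{\hat\omega}\hat\lambda$ when (\ref{e:lag}) holds.

We allow the true value $\omega_n=(\phi_n,\psi_n)\in\Omega$ to depend on $n$, and consider four statistics:
\begin{align*}
\LM_n&=n\hat\nu^TB^{-1}\hat\nu,&\LR_n&=2\{\ell(\hat\phi^{(u)})-\ell(\hat\phi)\},\\
\DV_n&=2\{\ell(\hat\phi)-\ell(\phi_n)\},&\W_n&=n(\hat\phi-\phi_n)^TB(\hat\phi-\phi_n).
\end{align*}
The Lagrange multiplier and likelihood ratio statistics in the first row test the constraints. The deviance and Wald statistics in the second row are inverted to give confidence regions for $\omega$. Replacing $B$ by a consistent estimate changes none of the limits below.

\section{The constrained maximum likelihood estimation}

We assume that $\log f(x,\cdot)$ is twice continuously differentiable on $D$, that $B$ is positive definite, and that the following hold when the true value is $\phi_n=\phi^*$.
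\begin{enumerate}
\item[($\mathcal F1$)] $Z_n=n^{-1/2}\nabla\ell(\phi_n)$ converges in distribution to $\mathcal N(0,B)$.
\item[($\mathcal F2$)] For every $\delta_n\to0$, $\sup_{|\phi-\phi^*|\le\delta_n}|n^{-1}\nabla^2\ell(\phi)+B|\to0$ in probability.
\item[($\mathcal F3$)] For some $\kappa>0$, with probability tending to one, $-n^{-1}\nabla^2\ell(\phi)\ge\kappa I$ for all $\phi\in D$.
\end{enumerate}
For small $U$ these follow from the conditions on $f$ in \cite{Luo}, through the properties ($\mathcal X1$)--($\mathcal X4$) there and the central limit theorem.

A sequence $(\phi_n)$ in $M$ is \emph{local} if $\sqrt n(\phi_n-\phi^*)$ is bounded. Local sequences in $\Omega$ are defined in the same way. If $\sqrt n(\phi_n-\phi^*)\to u$, then under $\phi^*$
$$
\ell(\phi_n)-\ell(\phi^*)=n^{-1/2}u^T\nabla\ell(\phi^*)-\tfrac12u^TBu+o_P(1).
$$
Le Cam's first and third lemmas \cite[Chapter 6]{vdV98} therefore show that ($\mathcal F1$)--($\mathcal F3$) hold along every local sequence. We say that they hold \emph{uniformly} if they hold along every sequence $\phi_n\to\phi^*$. This is so, for example, in a regular exponential family. Statements about $\hat\psi$ also need identification:
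\begin{enumerate}
\item[($\mathcal H$)] The only point of $\Omega$ with $\phi=\phi^*$ is $\omega^*$.
\end{enumerate}
We assume uniformity and ($\mathcal H$) only where we say so. After a linear change of $\phi$ we take $B=I$, except in formulas that display $B$. The vector $Z$ is standard normal in $\R^r$. Normal laws may be degenerate, and $\chi^2_0$ is the point mass at zero.

\subsection{Existence of the estimate and its possible limits}

For a nonempty closed set $T$, let $d_T(y)$ be the distance from $y$ to $T$, and let $p_T(y)$ be a nearest point. The function $d_T^2$ is locally Lipschitz. Wherever it is differentiable, and hence almost everywhere, the nearest point is unique and
\begin{equation}\label{e:grad}
\nabla d_T^2(y)=2\{y-p_T(y)\}.
\end{equation}
Define
$$
q_1(T,y)=d_T(y)^2,\qquad q_2(T,y)=|y|^2-d_T(y)^2,\qquad q_3(T,y)=|p_T(y)|^2.
$$

For closed sets containing the origin, $T_j\to T$ means that $d_{T_j}\to d_T$ locally uniformly. Equivalently, each point of $T$ is a limit of points $a_j\in T_j$, and each cluster point of any sequence $a_j\in T_j$ lies in $T$. This space of sets is compact and metrizable \cite[Chapter 4]{RW}.

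A \emph{tangent set} of $M$ at $\phi^*$ is a subsequential limit of $\sqrt n(M-\phi^*)$, or equivalently of $(M-\phi^*)/\sigma$ as $\sigma\downarrow0$. Positive multiples of tangent sets are tangent sets, but a tangent set need not be a cone. If there is only one tangent set and it is a linear subspace, we call it the \emph{tangent plane}. The same terms apply to $\Omega$.

\begin{lemma}\label{l:basic}
Let $T$ be closed and contain the origin. The law of $p_T(Z)$ has support $T$, and the laws of $q_i(T,Z)$, $i=1,2,3$, depend continuously on $T$.
\end{lemma}

\begin{proof}
For $a\in T$ we have $|p_T(y)-a|\le2|y-a|$, which gives the first claim. If $T_j\to T$, the sequence $p_{T_j}(y)$ is bounded and its cluster points are nearest points of $T$ to $y$. Hence $p_{T_j}(Z)\to p_T(Z)$ almost surely.
\end{proof}

The next theorem is the argument of \cite{Chernoff,Geyer}, applied along subsequences so that it needs no condition on the constraints.

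\begin{theorem}\label{t:exist}
A measurable constrained estimator exists. Suppose that ($\mathcal F1$)--($\mathcal F3$) hold along a sequence $\phi_n\to\phi^*$ in $M$, and put $\hat u_n=\sqrt n(\hat\phi-\phi_n)$. Along any subsequence on which $M_n=\sqrt n(M-\phi_n)\to T$,
$$
(Z_n,\ \hat u_n,\ \sqrt n\hat\nu)\stackrel d\to(Z,\ p_T(Z),\ p_T(Z)-Z).
$$
Along the same subsequence, $\LM_n$ and $\LR_n$ converge in distribution to $q_1(T,Z)$, $\DV_n$ to $q_2(T,Z)$, and $\W_n$ to $q_3(T,Z)$.
\end{theorem}

\begin{proof}
Since $\Omega$ is compact and $\ell$ is continuous, a measurable maximizer exists \cite[Theorem 14.37]{RW}. By ($\mathcal F3$), with probability tending to one,
$$
0\le\ell(\hat\phi)-\ell(\phi_n)\le\hat u_n^TZ_n-\kappa|\hat u_n|^2/2.
$$
Thus $\hat u_n=O_P(1)$. By ($\mathcal F2$), uniformly for bounded $u$,
\begin{align*}
2\{\ell(\phi_n+u/\sqrt n)-\ell(\phi_n)\}&=|Z_n|^2-|Z_n-u|^2+o_P(1),\\
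n^{-1/2}\nabla\ell(\phi_n+u/\sqrt n)&=Z_n-u+o_P(1).
\end{align*}
A nearest point of $M_n$ to $Z_n$ has norm at most $2|Z_n|$. Comparing it with $\hat u_n$ gives $|Z_n-\hat u_n|^2=d_{M_n}(Z_n)^2+o_P(1)$. Any limit $(Z,u)$ in distribution of the tight sequence $(Z_n,\hat u_n)$ therefore satisfies $d_T(u)=0$ and $|Z-u|=d_T(Z)$. Hence $u=p_T(Z)$ almost surely.

The same argument with $D$ in place of $M$ gives $\sqrt n(\hat\phi^{(u)}-\phi_n)=Z_n+o_P(1)$. The remaining claims follow from
\begin{equation}\label{e:exp}
\begin{gathered}
\sqrt n\hat\nu=\hat u_n-Z_n+o_P(1),\qquad \LR_n=|Z_n-\hat u_n|^2+o_P(1),\\
\DV_n=|Z_n|^2-|Z_n-\hat u_n|^2+o_P(1).
\end{gathered}
\end{equation}
\end{proof}

The proof also applies if $M$ is replaced by compact subsets of $D$ that vary with $n$ and contain $\phi_n$.

\subsection{Asymptotic normality}

For the identified block, (\ref{e:luo}) makes three assertions: the estimator is normal, the multiplier is normal, and the two are independent. We first show that each of them implies the other two.

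\begin{theorem}\label{t:fixed}
Let the true value be $\phi^*$. The following are equivalent.
\begin{enumerate}
\item[(a)] $M$ has a tangent plane at $\phi^*$.
\item[(b)] $\sqrt n(\hat\phi-\phi^*)$ has a normal limit law.
\item[(c)] $\sqrt n\hat\nu$ has a normal limit law.
\item[(d)] $\sqrt n(\hat\phi-\phi^*)$ and $\sqrt n\hat\nu$ have a joint limit law under which they are independent.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{t:exist} shows that (a) implies the other statements. Under (d), the two independent limits have the normal difference $Z$, so Cram\'er's decomposition theorem gives (b). Under (b), Lemma \ref{l:basic} shows that every tangent set equals the support of the limit law. This support is an affine subspace containing the origin, so (a) holds.

Assume (c). Let $\mathcal N(b,\Sigma)$ be the limit law of $-\sqrt n\hat\nu$, let $V$ be the range of $\Sigma$, and let $T$ be any tangent set. Then $y-p_T(y)\in b+V$ for almost every $y$. By (\ref{e:grad}),
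$$
d_T^2(y+v)=d_T^2(y)+2b^Tv\qquad(y\in\R^r,\ v\in V^\perp).
$$
The left side is nonnegative, so $b\in V$ and $T=T'+V^\perp$, where $T'=T\cap V$.

It remains to show that $T'=\{0\}$, and we may suppose that $k=\dim V\ge1$. For each $\sigma>0$ the set $T/\sigma$ is also a tangent set, so $d_T(\sigma Z)/\sigma$ has the law of $|\mathcal N(b,\Sigma)|$. The law $\mathcal N(b,\Sigma)$ has a continuous density on $V$. Hence, as $\delta\downarrow0$,
$$
I_\sigma(\delta):=\int_V1\{d_{T'}(y)\le\delta\}e^{-|y|^2/(2\sigma^2)}dy
=(2\pi)^{k/2}\sigma^k\Pr\{|\mathcal N(b,\Sigma)|\le\delta/\sigma\}=c\delta^k+o(\delta^k),
$$
where $c$ does not depend on $\sigma$. If $T'$ contained a point $a\ne0$, we would have
$$
I_2(\delta)-I_1(\delta)\ge\int_V1\{|y-a|\le\delta\}\bigl(e^{-|y|^2/8}-e^{-|y|^2/2}\bigr)dy\ge c'\delta^k
$$
for some $c'>0$ and all small $\delta$. This is a contradiction. Every tangent set thus equals $V^\perp$.
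\end{proof}

We now include the unidentified block. A nonzero vector $(0,v)\in\R^r\times\R^{s-r}$ is called \emph{vertical}. As usual, an estimator $\tilde\omega$ is \emph{regular} at $\omega^*$ if $\sqrt n(\tilde\omega-\omega_n)$ has one and the same limit law along all local sequences in $\Omega$.

\begin{theorem}\label{t:full}
Assume ($\mathcal H$). The following are equivalent.
\begin{enumerate}
\item[(a)] $\Omega$ has a tangent plane $S$ at $\omega^*$, and $S$ contains no vertical vector.
\item[(b)] $\sqrt n(\hat\omega-\omega_n,\hat\nu)$ has the same centered normal limit law along all local sequences in $\Omega$.
\item[(c)] Some estimator with values in $\Omega$ is regular at $\omega^*$.
\end{enumerate}
In that case, let the columns of $N$ be a basis of $S$, and let $N_1$ consist of the first $r$ rows of $N$. The two parts of the limit in (b) are independent, with covariance matrices
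\begin{equation}\label{e:cov}
N(N_1^TBN_1)^{-1}N^T\qquad\text{and}\qquad B-BN_1(N_1^TBN_1)^{-1}N_1^TB.
\end{equation}
If $\psi$ is a Lipschitz function of $\phi$ on $\Omega$, the three statements are also equivalent to asymptotic normality of $\sqrt n(\hat\omega-\omega^*)$ under $\omega^*$ alone.
\end{theorem}

\begin{proof}
Assume (a). We claim that $|\psi-\psi^*|\le C|\phi-\phi^*|$ on $\Omega$ for some $C$. Otherwise there are points $\omega_j\in\Omega$ with $|\phi_j-\phi^*|/|\omega_j-\omega^*|\to0$. Compactness and ($\mathcal H$) give $\omega_j\to\omega^*$. A cluster point of $(\omega_j-\omega^*)/|\omega_j-\omega^*|$ is then a vertical vector in $S$, which is impossible.

Write $S=\{(u,Au):u\in L\}$ with $L$ a subspace and $A$ linear. The claim shows that $\sqrt n(M-\phi^*)\to L$. For a local sequence, the distance from $\sqrt n(\omega_n-\omega^*)$ to $S$ tends to zero, so $\sqrt n(M-\phi_n)\to L$ as well. By the claim and Theorem \ref{t:exist}, $\sqrt n(\hat\omega-\omega^*)$ is tight, so its distance to $S$ is $o_P(1)$. If $\Pi$ is the orthogonal projection on $L$, it follows that
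$$
\sqrt n(\hat\phi-\phi_n,\ \hat\psi-\psi_n,\ \hat\nu)\stackrel d\to(\Pi Z,\ A\Pi Z,\ \Pi Z-Z).
$$
This proves (b) and (\ref{e:cov}). Clearly (b) implies (c).

Assume (c). Let $G$ be the limit law of the regular estimator $\tilde\omega$, let $\Gamma$ be its support, and put $Y_n=\sqrt n(\tilde\omega-\omega^*)$. Take any tangent set $S$ of $\Omega$ and work along a subsequence that defines it. Since $Y_n\in\sqrt n(\Omega-\omega^*)$, we have $\Gamma\subset S$.

Given $a\in S$, choose $\omega_n\in\Omega$ with $\sqrt n(\omega_n-\omega^*)\to a$. The limit law of $Y_n$ is $G$ under $\omega^*$, and it is the translate of $G$ by $a$ under $\omega_n$. Along a further subsequence, $Y_n$ and the likelihood ratio converge jointly under $\omega^*$, and the limit of the ratio is positive with mean one. By Le Cam's third lemma the two limit laws are mutually absolutely continuous. Therefore
\begin{equation}\label{e:group}
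\Gamma+a=\Gamma\qquad(a\in S).
\end{equation}
Taking $a\in\Gamma$ shows that $0\in\Gamma$, and then (\ref{e:group}) gives $S\subset\Gamma$. So every tangent set equals $\Gamma$. In particular, $\Gamma$ is invariant under positive dilations. By (\ref{e:group}) it is an additive group, and hence it is a subspace. If $a=(0,v)\in\Gamma$, the likelihood ratio above tends to one. Then $G$ equals its own translate by $a$, which forces $a=0$. This proves (a).

Finally, suppose that $\psi$ is Lipschitz in $\phi$. Each tangent set $S$ of $\Omega$ is then the graph of a Lipschitz function $g$ over the corresponding tangent set $T$ of $M$. Along the defining subsequence, $\sqrt n(\hat\omega-\omega^*)$ converges to $(p_T(Z),g(p_T(Z)))$, whose support is $S$. A normal limit therefore makes all these graphs equal to one subspace, which is (a).
\end{proof}

The Lipschitz assumption in the last statement cannot be omitted. In the scalar normal location model with $\omega^*=0$, let $\Omega$ consist of the line $\psi=0$ and the points $(2^{-j},2^{-j})$. There is no tangent plane, although $\hat\psi=0$ with probability tending to one.

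For smooth constraints we recover (\ref{e:luo}) without second derivatives, without $t\le r$, and without the rank condition on $J$. This case is essentially due to Silvey \cite{Silvey}.

\begin{corollary}\label{c:smooth}
Suppose that $h$ is continuously differentiable, $\operatorname{rank}(J^T,K^T)=t$, $\operatorname{rank}K=s-r$, and $U$ is small. Then the statements of Theorem \ref{t:full} hold. With probability tending to one $\hat\omega$ solves (\ref{e:lag}) for a unique $\hat\lambda$, and every solution with $\hat\omega$ consistent satisfies (\ref{e:luo}).
\end{corollary}

\begin{proof}
The implicit function theorem gives ($\mathcal H$) and (a). Thus $\hat\omega$ is consistent and Lagrange's theorem applies. If $Q$ annihilates $(u,v,l)$, then $u^TBu=u^TJl=-v^TKl=0$. So $u=0$, and the rank conditions give $l=0$ and $v=0$. Hence $Q$ is invertible. For a consistent solution, expansion of (\ref{e:lag}) gives
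$$
\{Q+o_P(1)\}\sqrt n(\hat\phi-\phi^*,\hat\psi-\psi^*,\hat\lambda)=(Z_n,0,0).
$$
With $\Delta=\operatorname{diag}(I_s,-I_t)$ we have $\operatorname{diag}(B,0,0)=(Q\Delta+\Delta Q)/2$. The limiting covariance is therefore $(\Delta Q^{-1}+Q^{-1}\Delta)/2$, the matrix in (\ref{e:luo}).
\end{proof}

If the limit is to hold uniformly, the remaining assumptions are necessary, up to the choice of equations describing $\Omega$.

\begin{corollary}\label{c:C1}
Let $O$ be a relatively open subset of $\Omega$ lying in the interior of $U$. Suppose that at each point of $O$, condition ($\mathcal H$) holds and ($\mathcal F1$)--($\mathcal F3$) hold uniformly. The following are equivalent.
\begin{enumerate}
\item[(i)] Near each of its points, $O$ is the zero set of continuously differentiable constraints satisfying the rank conditions of Corollary \ref{c:smooth}.
\item[(ii)] For some estimator $\tilde\omega$ with values in $\Omega$ and every $\omega^\circ\in O$, the vector $\sqrt n(\tilde\omega-\omega_n)$ has the same limit law along all sequences $\omega_n\to\omega^\circ$ in $\Omega$.
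\end{enumerate}
In that case $\hat\omega$ is such an estimator, with normal limits.
\end{corollary}

\begin{proof}
Assume (ii). Repeat the proof that (c) implies (a), using an arbitrary sequence $\omega_n\to\omega^\circ$ as base point in place of $\omega^*$. Uniformity supplies the required limits of likelihood ratios. We find that $(\Omega-\omega)/\sigma$ converges to a subspace without vertical vectors as $\sigma\downarrow0$ and $\omega\to\omega^\circ$ in $\Omega$. The four-cones theorem \cite{BG} states that a locally compact set for which this limit exists at every point is a $C^1$ submanifold. Such a manifold is locally the zero set of a $C^1$ submersion. The absence of vertical tangent vectors means that $\operatorname{rank}K=s-r$.

Under (i), the same limit exists and equals the tangent space, so $\psi$ is Lipschitz in $\phi$ near $\omega^\circ$. By ($\mathcal H$) and compactness, points of $\Omega$ with $\phi$ near $\phi^\circ$ are near $\omega^\circ$. The proof that (a) implies (b) now applies with base point $\omega_n$.
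\end{proof}

\subsection{A converse of Wilks' theorem}

The arguments above read the geometry from the law of a random vector. We now show that it can be recovered from a single scalar statistic. The first lemma is classical; its proof follows the argument of Whitney \cite{Whitney} for algebraic sets.

\begin{lemma}\label{l:analytic}
Let $T\ne\emptyset$ be the common zero set of a family of real analytic functions on $\R^r$. Then $T$ is a submanifold near at least one of its points.
\end{lemma}

\begin{proof}
Let $\mathcal I$ consist of all real analytic functions on $\R^r$ that vanish on $T$. Choose $a\in T$ and $g_1,\dots,g_k\in\mathcal I$ with independent gradients at $a$, with $k$ as large as possible. Near $a$ these functions define a connected analytic manifold $N$ containing $T$. Order the coordinates so that their Jacobian with respect to $y_1,\dots,y_k$ is nonsingular at $a$.

For $j>k$, let $X_jg$ be the Jacobian determinant of $(g_1,\dots,g_k,g)$ with respect to $(y_1,\dots,y_k,y_j)$. The $X_j$ are analytic vector fields that span the tangent spaces of $N$ near $a$. Maximality of $k$ gives $X_j\mathcal I\subset\mathcal I$. For $g\in\mathcal I$, all derivatives of $g|_N$ thus vanish at $a$, and $g=0$ on $N$. Hence $T=N$ near $a$.
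\end{proof}

\begin{lemma}\label{l:half}
Let $T$ be closed and contain the origin, and let $L$ be a subspace of codimension $k$. Fix $i\in\{1,2,3\}$, and suppose that $q_i(T/\sigma,Z)$ has the law of $q_i(L,Z)$ for every $\sigma>0$.
\begin{enumerate}
\item[(a)] For every Borel function $H\ge0$,
$$
\int H(|y|^2,q_i(T,y))\,dy=\int H(|y|^2,q_i(L,y))\,dy.
$$
\item[(b)] If $i=1$ and $k\ge1$, there is a unit vector $v$ with $v^Ta\le0$ for all $a\in T$.
\item[(c)] If $i=1$ and $T\subset v^\perp$ for a unit vector $v$, then $d_{T/\sigma}(Z')^2\sim\chi^2_{k-1}$ for every $\sigma$, where $Z'$ is standard normal in $v^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $q_i(T/\sigma,y/\sigma)=q_i(T,y)/\sigma^2$ almost everywhere, and $L/\sigma=L$. So for every Borel set $A$ and every $\sigma>0$,
$$
\int1\{q_i(T,y)\in A\}e^{-|y|^2/(2\sigma^2)}dy=\int1\{q_i(L,y)\in A\}e^{-|y|^2/(2\sigma^2)}dy.
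$$
Uniqueness of Laplace transforms gives (a).

By (a), the maps $y\mapsto(|y|,d_T(y))$ and $y\mapsto(|y|,d_L(y))$ carry Lebesgue measure to the same measure. Both maps are continuous and proper, so the range of each is the support of that measure. If $k\ge1$, the second range contains $(\rho,\rho)$ for every $\rho>0$. There is thus a unit vector $v_\rho$ with $d_T(\rho v_\rho)=\rho$. This gives $v_\rho^Ta\le|a|^2/(2\rho)$ for all $a\in T$. A cluster point of $v_\rho$ as $\rho\to\infty$ satisfies (b).

In case (c), $d_{T/\sigma}(Z)^2=(v^TZ)^2+d_{T/\sigma}(Z')^2$, where $Z'$ is the projection of $Z$ on $v^\perp$. The terms are independent, and division of Laplace transforms gives the result.
\end{proof}

Let $m\ge1$ be an integer. A nonzero Radon measure $\mu$ on $\R^r$ is \emph{$m$-uniform} if, for some $c>0$, every ball of radius $\rho$ centered on its support has measure $c\rho^m$. We use two results of Preiss \cite[Section 3]{Preiss}; see also \cite{DeLellis} and \cite[Theorems 2.18 and 2.21]{Nimer}.
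\begin{enumerate}
\item[($\mathcal P1$)] If $\mu$ is $m$-uniform, the measures $\mu_R(A)=R^{-m}\mu(RA)$ converge vaguely, as $R\to\infty$, to an $m$-uniform measure $\zeta$ whose support is a cone.
\item[($\mathcal P2$)] If the support of $\zeta$ is an $m$-dimensional subspace, then the support of $\mu$ is an $m$-dimensional affine subspace.
\end{enumerate}
Uniform measures need not be flat: the cone $y_4^2=y_1^2+y_2^2+y_3^2$ carries one \cite{KoP}. Lemma \ref{l:half}(b) is what excludes such sets in the next proof. The use of analyticity in Step 1 follows Kirchheim and Preiss \cite{KiP}, the convexity argument in Step 2 goes back to Fej\'er, and the center-of-mass argument in Step 4 goes back to Marstrand \cite{Marstrand}.

\begin{lemma}\label{l:rigid}
Let $T\subset\R^r$ be nonempty and closed, and write $T_{a,\sigma}=(T-a)/\sigma$. Fix $i\in\{1,2,3\}$. If the law of $q_i(T_{a,\sigma},Z)$ is the same for all $a\in T$ and $\sigma>0$, then $T$ is an affine subspace.
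\end{lemma}

\begin{proof}
\emph{Step 1: the common law is chi-square.} Let $c$ be its mean, which is finite because $0\le q_i(T_{a,\sigma},Z)\le4|Z|^2$. For $i=1,2,3$ respectively, let $g_\sigma(y)$ be
$$
\E\,d_T(y+\sigma Z)^2,\qquad r\sigma^2-\E\,d_T(y+\sigma Z)^2,\qquad \E\,|p_T(y+\sigma Z)-y|^2.
$$
A Gaussian convolution of a function of polynomial growth is real analytic. Hence $g_\sigma$ is real analytic, as one sees in the third case by expanding the square. By hypothesis $g_\sigma=c\sigma^2$ on $T$. Also $|g_\sigma(y)|\to d_T(y)^2$ as $\sigma\downarrow0$, for every $y$. Thus $T$ is exactly the common zero set of the functions $g_\sigma-c\sigma^2$.

At a point $a$ given by Lemma \ref{l:analytic}, the sets $T_{a,\sigma}$ converge to a subspace $L$ as $\sigma\downarrow0$. By Lemma \ref{l:basic}, the common law is that of $q_i(L,Z)$. So Lemma \ref{l:half} applies to $T-a$ for every $a\in T$.

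\emph{Step 2: the cases $i=3$ and $i=2$.} Let $i=3$. Since $|p_L(y)|\le|y|$, Lemma \ref{l:half}(a) gives, for each $a\in T$,
\begin{equation}\label{e:fejer}
|p_T(y)-a|^2\le|y-a|^2
\end{equation}
for almost every $y$. A countable dense subset of $T$ gives one null set of $y$ outside which (\ref{e:fejer}) holds for all $a\in T$. The difference of the two sides is affine in $a$, so the inequality extends to the convex hull of $T$. For $a$ in that hull, letting $y\to a$ shows that $a\in T$. Hence $T$ is convex. By analyticity it contains the whole line through any two of its points, and so it is affine.

If $i=2$, use $q_1=|y|^2-q_2$ in Lemma \ref{l:half}(a). It shows that the hypothesis also holds for $i=1$.

It remains to prove the following statement, which we do by induction on $k$, in all ambient dimensions at once:
\begin{equation}\label{e:ind}
\text{if $d_{T_{a,\sigma}}(Z)^2\sim\chi^2_k$ for all $a\in T$ and $\sigma>0$, then $T$ is affine of codimension $k$.}
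\end{equation}
If $k=0$, then $d_T=0$ almost everywhere and $T=\R^r$. If $k=r$, Lemma \ref{l:half}(a) gives $d_T(y)=|y-a|$ almost everywhere, so $T=\{a\}$. Suppose now that $k\ge1$, $m=r-k\ge1$ and, after a translation, $0\in T$.

\emph{Step 3: $T$ supports a uniform measure.} Let $c_j$ be the volume of the unit ball of $\R^j$. Let $\mu^\delta$ be Lebesgue measure on $\{d_T\le\delta\}$, divided by $c_k\delta^k$. For $a\in T$ and $\rho>0$, Lemma \ref{l:half}(a) gives, with $L$ of codimension $k$,
$$
\mu^\delta\{|y-a|\le\rho\}=\frac{\operatorname{vol}\{|y|\le\rho,\ d_L(y)\le\delta\}}{c_k\delta^k}\longrightarrow c_m\rho^m\qquad(\delta\downarrow0).
$$
The measures $\mu^\delta$ are therefore locally bounded, and a subsequence converges vaguely to a measure $\mu$ supported in $T$. Since $c_m\rho^m$ is continuous in $\rho$, we obtain $\mu\{|y-a|\le\rho\}=c_m\rho^m$ for all $a\in T$ and $\rho>0$. So $\mu$ is $m$-uniform with support $T$.

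\emph{Step 4: the limit at infinity lies in a hyperplane.} Let $\zeta$ be given by ($\mathcal P1$), and let $C$ be its support. Then $T/R\to C$ as $R\to\infty$. Indeed, vague convergence makes every point of $C$ a limit of points of $T/R$. Conversely, if $a$ is a cluster point of points of $T/R$, the closed ball of radius $\rho$ about $a$ has $\zeta$-measure at least $c_m(\rho/2)^m$, so $a\in C$.

By Lemma \ref{l:half}(b), there is a unit vector $v$ such that $v^Ty\le0$ on $T$, and hence on $C$. Put
$$
b=\int ye^{-|y|^2/2}\,d\zeta(y).
$$
For $a\in C$, the function $\tau\mapsto\int e^{-|y-\tau a|^2/2}d\zeta(y)$ is constant on $[0,\infty)$, because $\tau a\in C$ and $\zeta$ is uniform. Its derivative at zero is $b^Ta$, so $b^Ta=0$. Integrating this identity against $e^{-|a|^2/2}d\zeta(a)$ gives $|b|^2=0$. Hence $\int v^Ty\,e^{-|y|^2/2}d\zeta(y)=0$. The integrand is nonpositive on $C$, and therefore $C\subset v^\perp$.

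\emph{Step 5: conclusion.} Each set $C_{a,\sigma}$ with $a\in C$ is a limit of sets $T_{a',\sigma'}$ with $a'\in T$. By Lemma \ref{l:basic}, $C$ satisfies the hypothesis of (\ref{e:ind}). By Lemma \ref{l:half}(c), it satisfies that hypothesis inside $v^\perp$ with $k-1$ in place of $k$. The induction hypothesis shows that $C$ is a subspace of dimension $(r-1)-(k-1)=m$. By ($\mathcal P2$), $T$ is an affine subspace of dimension $m$.
\end{proof}

We state the main theorem for two classes of true values. Let $\mathcal C$ be either the class of local sequences in $M$, or the class of all sequences in $M$ that converge to $\phi^*$. In the second case assume that ($\mathcal F1$)--($\mathcal F3$) hold uniformly. Let $\mathcal T$ be the family of all subsequential limits of $\sqrt n(M-\phi_n)$ with $(\phi_n)\in\mathcal C$.

\begin{theorem}\label{t:main}
For an arbitrary continuous constraint function, the following are equivalent.
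\begin{enumerate}
\item[(a)] There is an integer $m$ such that every member of $\mathcal T$ is an $m$-dimensional subspace.
\item[(b)] There is an integer $m$ such that, for each sequence in $\mathcal C$, there are nonrandom orthogonal projections $\Pi_n$ of rank $m$ with
$$
\sqrt n(\hat\phi-\phi_n)=\Pi_nZ_n+o_P(1),\qquad\sqrt n\hat\nu=-(I-\Pi_n)Z_n+o_P(1).
$$
\item[(c)] There is an integer $m$ such that, along every sequence in $\mathcal C$, the statistics $\LM_n$ and $\LR_n$ converge in distribution to $\chi^2_{r-m}$, and $\DV_n$ and $\W_n$ converge to $\chi^2_m$.
\item[(d)] At least one of the four statistics has a limit law that is the same along all sequences in $\mathcal C$.
\end{enumerate}
The integer $m$ is the same in (a), (b) and (c).
\end{theorem}

\begin{proof}
Assume (a). By compactness, there are $m$-dimensional subspaces $L_n$ whose distance from $\sqrt n(M-\phi_n)$ tends to zero in a metric for set convergence. Let $\Pi_n$ project on $L_n$. Every subsequence has a further subsequence on which $L_n$ converges, and there Theorem \ref{t:exist} gives the expansions in (b). They therefore hold along the whole sequence. Statement (c) follows from (b) and (\ref{e:exp}), again by passing to subsequences on which $\Pi_n$ converges. Clearly (c) implies (d).

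For the last implication we show that
\begin{equation}\label{e:closed}
T\in\mathcal T,\ a\in T,\ \sigma>0\quad\Longrightarrow\quad T_{a,\sigma}\in\mathcal T.
\end{equation}
Let $\sqrt{n_j}(M-\phi_{n_j})\to T$. Choose $\phi'_j\in M$ with $\sqrt{n_j}(\phi'_j-\phi_{n_j})\to a$, and put $n'_j=\lceil n_j/\sigma^2\rceil$. After thinning, $n'_j$ is strictly increasing. The sequence equal to $\phi'_j$ at index $n'_j$ and to $\phi^*$ elsewhere belongs to $\mathcal C$, and $\sqrt{n'_j}(M-\phi'_j)\to T_{a,\sigma}$. This proves (\ref{e:closed}).

Now assume (d). By Theorem \ref{t:exist} there is an $i$ for which $q_i(T,Z)$ has the same law for all $T\in\mathcal T$. By (\ref{e:closed}) and Lemma \ref{l:rigid}, every $T\in\mathcal T$ is a subspace. The common law determines its dimension, so (a) holds.
\end{proof}

The theorem has a stable form. Its proof is a compactness argument of a kind familiar from free boundary problems \cite{KT}. Call a set $T$ \emph{$(\eta,m)$-flat} if $\sup_{|y|\le2}|d_T(y)-d_L(y)|\le\eta$ for some $m$-dimensional subspace $L$.

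\begin{theorem}\label{t:gap}
Let $S_n$ be any one of the four statistics.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there is an $\epsilon>0$, depending only on $r$ and $\eta$, with the following property. If all subsequential limit laws of $S_n$ along sequences in $\mathcal C$ lie within L\'evy distance $\epsilon$ of one law, then there is an $m$ such that every member of $\mathcal T$ is $(\eta,m)$-flat.
\item[(b)] There is an $\epsilon_r>0$, depending only on $r$, with the following property. Suppose that ($\mathcal F1$)--($\mathcal F3$) hold uniformly and that no neighborhood of $\phi^*$ in $M$ is a topological manifold without boundary. Then for every distribution function $F$ there is a sequence $\phi_n\to\phi^*$ in $M$ with
$$
\limsup_{n\to\infty}\ \sup_c\bigl|\Pr\nolimits_{\phi_n}(S_n\le c)-F(c)\bigr|\ge\epsilon_r.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q_i$ correspond to $S_n$, and suppose that (a) fails. Then there are families $\mathcal T_j$ satisfying (\ref{e:closed}), and laws $F_j$, such that the law of $q_i(T,Z)$ is within $1/j$ of $F_j$ for all $T\in\mathcal T_j$. Moreover, for each $m\in\{0,\dots,r\}$ some $T_j^m\in\mathcal T_j$ is not $(\eta,m)$-flat. Pass to a subsequence on which $T_j^m\to T^m$ for every $m$.

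Each set $(T^m)_{a,\sigma}$ with $a\in T^m$ is a limit of members of $\mathcal T_j$. By Lemma \ref{l:basic}, the law of $q_i((T^m)_{a,\sigma},Z)$ does not depend on $m$, $a$ or $\sigma$. By Lemma \ref{l:rigid}, all the $T^m$ are subspaces of one dimension $m_0$. But then $T_j^{m_0}$ is $(\eta,m_0)$-flat for large $j$, a contradiction.

For (b) we use Reifenberg's theorem \cite{Reifenberg}; see \cite[Theorem 1.1]{DT}. It provides $\eta_r\in(0,1)$ with the following property. Suppose that $(M-\phi)/\rho$ is $(\eta_r,m)$-flat whenever $\phi\in M$, $|\phi-\phi^*|\le\rho_0$ and $0<\rho\le\rho_0$. Then a neighborhood of $\phi^*$ in $M$ is homeomorphic to an open subset of $\R^m$. The extreme cases are elementary. If $m=0$, then $\phi^*$ is isolated. If $m=r$, then $\phi^*$ is an interior point, since a nearby $y\notin M$ would violate flatness for $\phi=p_M(y)$ and $\rho=d_M(y)$.

Let $\epsilon_r$ be given by (a) for $\eta=\eta_r/2$, and let $\mathcal C$ be the class of all convergent sequences. Suppose that the inequality in (b) fails for every sequence. The L\'evy distance is at most the supremum distance, so every member of $\mathcal T$ is $(\eta_r/2,m)$-flat for one $m$. All limits of $(M-\phi)/\rho$, as $\rho\downarrow0$ and $\phi\to\phi^*$ in $M$, belong to $\mathcal T$. By compactness, the hypothesis of Reifenberg's theorem holds for some $\rho_0>0$. This contradicts the assumption on $M$.
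\end{proof}

When the tangent sets are symmetric, a chi-square limit at a single true value is enough.

\begin{corollary}\label{c:sym}
Suppose that $T=-T$ for every tangent set of $M$ at $\phi^*$. If $\LM_n$ or $\LR_n$ converges in distribution to $\chi^2_k$ under $\phi^*$, for an integer $k$, then the statements of Theorem \ref{t:main} hold for local sequences, with $m=r-k$.
\end{corollary}

\begin{proof}
Let $T$ be a tangent set. Then $d_{T/\sigma}(Z)^2\sim\chi^2_k$ for every $\sigma$, and $k\le r$ because $d_T(Z)\le|Z|$. If $k\ge1$, Lemma \ref{l:half}(b) and symmetry place $T$ in a hyperplane. Lemma \ref{l:half}(c) gives the same situation there with $k-1$ in place of $k$. After $k$ steps, $T$ lies in a subspace of codimension $k$ on which $d_T=0$ almost everywhere, so $T$ equals that subspace. Finally, every member of $\mathcal T$ has the form $T-a$ with $T$ a tangent set and $a\in T$.
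\end{proof}

\section{Example problems}

We begin with a variant of the missing data problem in \cite{Luo}. A binary response $Y$ is observed when $R=1$, and a covariate $X$ with three levels is always observed. Instead of missingness at random, assume that $R$ and $X$ are independent given $Y$, as in \cite{DH}. Let $A=(a_0,a_1,a_2)$ be the $3\times3$ table of observable cell probabilities, all positive. Its rows are indexed by $X$, and its columns correspond to $(Y=0,R=1)$, $(Y=1,R=1)$ and $R=0$. Thus $r=8$. If $\psi_y$ is the odds of missingness given $Y=y$, the constraints are
$$
Aw(\psi)=0,\qquad w(\psi)=(\psi_0,\psi_1,-1)^T.
$$
When $X$ and $Y$ are dependent, the theorem of \cite{Luo} applies and $\LR_n$ converges to $\chi^2_1$.

When they are independent, the true table $A^*$ has rank one. The values of $\psi$ allowed by $U$ that satisfy $A^*w(\psi)=0$ then form a segment $\Psi$. The only tangent set of $M$ is
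$$
T=\bigcup_{\psi\in\Psi}L_\psi,\qquad L_\psi=\{E:\text{the entries of $E$ sum to zero},\ Ew(\psi)\in\R a_1^*\}.
$$
To see this, first note that $(A^*+\sigma E)w=0$ implies $Ew\in\R a_1^*$. So every tangent set lies in $T$. Conversely, let $Ew(\psi)=ca_1^*$ with $\psi$ interior to the segment. Replacing $\psi_1$ by $\psi_1-\sigma c$ makes $A^*+\sigma E$ satisfy the constraints up to $O(\sigma^2)$. A change of order $\sigma^2$ in the table removes this error, because $E\mapsto Ew(\psi)$ maps the zero-sum tables onto $\R^3$. Indeed, adding a multiple of $A^*$ changes the sum of a table but not its product with $w(\psi)$. The endpoints of $\Psi$ follow by taking limits.

The set $T$ is a smooth one-parameter union of six-dimensional subspaces of $\R^8$, so it is symmetric and has measure zero. Any two of these subspaces span $\R^8$: given $E$, choose a zero-sum $E_1$ with $E_1w(\psi)=0$ and $E_1w(\psi')=Ew(\psi')$. Hence $T$ is not a subspace. By Theorem \ref{t:fixed}, neither $\hat\phi$ nor $\hat\nu$ is asymptotically normal, and they are not asymptotically independent. By Corollary \ref{c:sym}, the limit of $\LR_n$ is not $\chi^2_k$ for any integer $k$. By Theorem \ref{t:main}, no other fixed reference law is correct along all local sequences.

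The second example shows that Theorem \ref{t:main} covers models that have no tangent cone. Take $r=2$, $s=3$ and $\omega^*=0$ in a normal location model, with
$$
h(\omega)=(\phi_1-\psi,\ \phi_2-g(\psi)),\qquad g(y)=\sum_{j\ge1}b_j2^{-j}\sin(2^jy),\qquad b_j=\sin\sqrt j-\sin\sqrt{j-1}.
$$
Let $g_N$ be the sum of the first $N$ terms. For $2^{-N-1}<\sigma\le2^{-N}$, Taylor's theorem gives
$$
\Bigl|\frac{g(y+\sigma u)-g(y)}\sigma-ug_N'(y)\Bigr|\le u^2\sum_{j\le N}|b_j|2^{j-N}+4\sum_{j>N}|b_j|2^{N-j}.
$$
Since $b_j\to0$, the right side tends to zero uniformly for bounded $u$, and it does not depend on $y$. Every member of $\mathcal T$ is therefore a line, and all four statistics converge to $\chi^2_1$ along every sequence $\phi_n\to0$ in $M$. However, $g_N'(0)=\sin\sqrt N$, so the tangent sets at the origin are all the lines with slope in $[-1,1]$. Chernoff's condition fails, and $\sqrt n\hat\phi$ has no limit law. The moving projections in Theorem \ref{t:main}(b) are thus needed.

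The third example separates the two classes of sequences. In the same model, let $h(\omega)=(\phi_1-\psi,\ \phi_2^2-\psi^4)$. The set $\Omega$ consists of two curves that touch at the origin. No description of it satisfies the rank conditions of \cite{Luo}, since it is not a manifold. It nevertheless has the tangent plane $\{(u,0,u):u\in\R\}$, so Theorem \ref{t:full} gives a normal limit along all local sequences. Theorem \ref{t:gap}(b) shows that the chi-square approximation fails along some more slowly converging sequence.

\section{Just- and over-identified situations}

In \cite{Luo}, a model is called just-identified if $t=s-r$ and over-identified if $t>s-r$. For general constraints this count has no meaning, since $h$ can be replaced by the single function $|h|^2$. Theorem \ref{t:main} supplies the intrinsic version. Whenever one of the four statistics has a limit law free of the local true value, there is an integer $k=r-m$ that measures over-identification. By statement (b) of that theorem, the constraints reduce the covariance matrix in the normal approximation for $\sqrt n(\hat\phi-\phi_n)$ from $I$ to $\Pi_n$. This is a gain in exactly $k$ directions. Under Corollary \ref{c:smooth}, $k=t-(s-r)$.

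The just-identified case is $k=0$. By Theorem \ref{t:exist}, it occurs exactly when $\sqrt n(\hat\phi-\hat\phi^{(u)})\to0$ in probability along all sequences in $\mathcal C$. For the class of all convergent sequences, the case $m=r$ in the proof of Theorem \ref{t:gap} shows that this happens if and only if $\phi^*$ is interior to $M$. The two estimators then coincide with probability tending to one.

In that situation the profile likelihood ratio statistic for $\psi$ equals, with probability tending to one,
$$
\LR_n(\psi)=2\Bigl\{\ell(\hat\phi^{(u)})-\max_{\phi\in M_\psi}\ell(\phi)\Bigr\},\qquad M_\psi=\{\phi:(\phi,\psi)\in\Omega\}.
$$

\begin{corollary}
Suppose that ($\mathcal F1$)--($\mathcal F3$) hold uniformly. Then $\LR_n(\psi_n)$ has the same limit law along all sequences $\omega_n\to\omega^*$ in $\Omega$ if and only if all subsequential limits of the sets $\sqrt n(M_{\psi_n}-\phi_n)$ are subspaces of one dimension $m'$. The limit is then $\chi^2_{r-m'}$.
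\end{corollary}

\begin{proof}
Apply Theorem \ref{t:exist} to the varying sets $M_{\psi_n}$. The family of limits satisfies (\ref{e:closed}), as one sees by choosing $\phi_j'$ in $M_{\psi_{n_j}}$ in the proof of that statement. Lemma \ref{l:rigid} now gives the result.
\end{proof}

For $h=\phi-\psi^3$ at the origin, for instance, each $M_\psi$ is a point, and profile likelihood intervals for $\psi$ have asymptotically exact coverage. The tangent plane of $\Omega$ is vertical, so by Theorem \ref{t:full} no estimator with values in $\Omega$ is regular.

\section{Discussion}

The assumptions of \cite{Luo} fall into two groups. Second derivatives, the bound $t\le r$ and the rank condition on $J$ can be dispensed with. A continuously differentiable description with nonredundant constraints and $\operatorname{rank}K=s-r$ is necessary if any estimator obeying the constraints is to have a locally uniform limit law at rate $\sqrt n$. Chi-square calibration needs less, namely flatness of $M$ at small scales. When flatness fails, no other fixed distribution can take the place of the chi-square law.

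The smooth finite-dimensional parameter $\phi$ is essential to the last statement. For a change point observed in Gaussian white noise, the deviance has a limit free of the true value, but that limit is the larger of two independent $\chi^2_2$ variables; see \cite[Chapter VII]{IH} for the limiting likelihood process.

Two questions remain open. The constant $\epsilon_r$ in Theorem \ref{t:gap} comes from compactness, and we have no explicit bound for it. We also do not know whether the symmetry assumption in Corollary \ref{c:sym} can be removed, that is, whether a chi-square limit at a single true value always forces the tangent sets to be subspaces.

\end{document}
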